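# The Exact Limits of Transferability and Spectral Similarity for Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close two independent random $d$-regular graphs can be brought by relabeling their nodes. For every fixed $d\ge3$, the operator-norm distance between their adjacency matrices, minimized over all $n!$ relabelings, converges in probability to $2\sqrt{2d-5}$. For every sufficiently large fixed $d$, the best coefficient of spectral similarity also converges, to an explicit constant $\epsilon_d\sim\sqrt{8/d}$. In both problems it is asymptotically optimal to superimpose two Hamilton cycles. The main tool is an Alon–Boppana inequality for signed graphs that may have linearly many short cycles. As a consequence, concentration of eigenvalues and a spectral gap do not imply transferability of graph neural networks. On these graphs no nonconstant polynomial filter has vanishing error, and for one-hop filters we find the error exactly.

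## I. Introduction

A graph neural network (GNN) is often trained on one graph and run on another. Its transferability error is the resulting change in output, measured after the two node sets have been matched in the best possible way [2]. Hayhoe, Riess, Preciado, and Ribeiro [1] proposed to control this error, for graphs and for graph expansions of hypergraphs, by spectral similarity [3]. They state that the error between independent samples of a random graph model tends to zero whenever the graphs are connected, have a spectral gap, and have concentrated eigenvalues [1, Thm. 3]. Their argument compares ordered eigenvalues, whereas spectral similarity also constrains eigenvectors. We ask how much similarity the best matching can actually provide.

Three lines of earlier work bear on this question. The first gives upper bounds on the error when both graphs approximate a common continuous object [4]–[6]. The second optimizes over matchings. Spectral versions of this problem are hard in the worst case [7], [8]. For independent random graphs, the largest number of common edges has been determined by Ding, Du, and Gong [9] and, in sparse models, by Zhu [10] using common spanning forests. The third line concerns locally tree-like graphs. It includes the Alon–Boppana bound [11], its irregular and weighted extensions [12]–[15], and the upper bounds of Bordenave and Collins [16]. These give the distance $2\sqrt{2d-1}$ between two random $d$-regular graphs when no relabeling is allowed.

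None of these results determines the optimum over relabelings. Counting common edges determines the Frobenius distance, which yields only $\sqrt{2d-4}$ for the operator norm. The tree-like theory does not apply, because a relabeling can create linearly many short cycles in the union of the graphs. The difference of two adjacency matrices has entries of both signs, and short cycles can lower the norm of such a matrix. For example, the $D$-dimensional cube has a signing of norm $\sqrt D$ [17], about half the value for the $D$-regular tree.

We show that a relabeling can use only $n+o(n)$ edges to close short cycles, and that the best use of these edges is to cancel edges of the other graph. This gives the limit $2\sqrt{2d-5}$ for every $d\ge3$ (Theorem 2). A weighted version of the argument gives the limiting coefficient of spectral similarity for all large $d$ (Theorem 3).

## II. Preliminaries

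### A. Distance and similarity modulo permutation

Unless stated otherwise, $d\ge3$ is fixed, $n\to\infty$ with $dn$ even, and $\mathcal G,\tilde{\mathcal G}$ are independent, uniformly random simple $d$-regular graphs on $\mathcal V=\{1,\dots,n\}$. Their adjacency matrices are $A,\tilde A$, and their normalized Laplacians are $S=I-A/d$ and $\tilde S=I-\tilde A/d$. We write *whp* for "with probability tending to one," $\|\cdot\|$ for the operator norm, and $\mathcal P$ for the set of permutation matrices. A *filter* is a polynomial $H(S)=\sum_{k=0}^Kh_kS^k$.

**Definition 1** (Distance modulo permutation [2]). For symmetric matrices $X$ and $\tilde X$,
$$\|X-\tilde X\|_{\mathcal P}:=\min_{P\in\mathcal P}\|X-P^\top\tilde XP\|.$$
The transferability error of a filter is $\|H(S)-H(\tilde S)\|_{\mathcal P}$.

**Definition 2** (Optimal spectral similarity). We denote by $\epsilon^\star(S,\tilde S)$ the infimum of all $\epsilon\geq0$ for which some $P\in\mathcal P$ satisfies
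$$(1-\epsilon)S\preceq P^\top\tilde SP\preceq(1+\epsilon)S.$$

### B. Random regular graphs

We use the following published results.

**(R1)** There are $n^{dn/2}e^{O(n)}$ simple $d$-regular graphs on $\mathcal V$. For fixed $g$, the expected number of cycles of length at most $g$ in $\mathcal G$ is $O(1)$ [18].

**(R2)** Apart from one eigenvalue equal to $d$, all eigenvalues of $A$ have absolute value at most $2\sqrt{d-1}+o(1)$ whp [19]. In particular, $\mathcal G$ is connected whp. The empirical spectral distribution converges to a law with positive density on $(-2\sqrt{d-1},2\sqrt{d-1})$ [20].

**(R3)** Take the union of a uniform Hamilton cycle with $d-2$ uniform perfect matchings if $n$ is even, or with $d/2-1$ further uniform Hamilton cycles if $n$ is odd, all independent. This union is simple with probability bounded away from zero. Conditioned on being simple, it is contiguous with $\mathcal G$, meaning that the same events hold whp [18], [21], [22].

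**(R4)** Let $A_1,\dots,A_j$ be independent. Suppose each is either $\Pi+\Pi^\top$ for a uniform permutation matrix $\Pi$, or the adjacency matrix of a uniform perfect matching. For fixed real $a_i$, the norm of $\sum_ia_iA_i$ on $\mathbf 1^\perp$ converges in probability to the norm of a weighted infinite tree [16]. In this tree, every node meets two edges of weight $a_i$ for each permutation and one for each matching.

For a finite list $\mathbf m$ of nonnegative numbers, set
$$\rho(\mathbf m):=\min_{t\ge0}\Big\{2t+\sum_i\Big(\sqrt{t^2+m_i^2}-t\Big)\Big\}.\tag{1}$$
This is the Akemann–Ostrand expression for the norm of a weighted tree [23]. It is homogeneous of degree one and strictly increasing in each $m_i$. For a list of $D\ge2$ ones it equals $2\sqrt{D-1}$.

Let $\rho_d(\epsilon)$ be its value on the list consisting of $d-2$ copies of $1+\epsilon$, $d-2$ copies of $1$, and two copies of $\epsilon$. Thus $\rho_d(0)=2\sqrt{2d-5}$.

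## III. Lower bounds via short cycles

We first limit what a relabeling can achieve. Given a $d$-regular graph $\mathcal G'$ on $\mathcal V$, list its edges as follows. At each step, the *active node* $u$ is the smallest node that meets between $1$ and $d-1$ listed edges. If there is none, $u$ is the smallest node that meets no listed edge. We then list the unlisted edge $uv$ with the smallest $v$.

**Definition 3** (Closing edge). For $g\geq1$, the edge $uv$ of $\mathcal G'$ is *$g$-closing* if $u$ and $v$ are at distance at most $g$ in the union of $\mathcal G$ and the previously listed edges.

Every edge common to $\mathcal G$ and $\mathcal G'$ is closing. Moreover, in the union of $\mathcal G$ with the non-closing edges, every cycle of length at most $g$ lies in $\mathcal G$. Otherwise, the last listed edge of the cycle outside $\mathcal G$ would be closing.

**Proposition 1.** *Fix $g$ and $\delta>0$. Whp, every relabeling of $\tilde{\mathcal G}$ has at most $(1+\delta)n$ edges that are $g$-closing.*

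*Proof.* See Appendix A.

This extends to short cycles the first-moment bound on common edges used in [9]. The next result converts it into a spectral bound. A *signed adjacency matrix* of a simple graph is a symmetric matrix with entries $\pm1$ on the edges and zero elsewhere.

**Theorem 1.** *Let $r\ge1$ and $D\ge2$ be integers, and let $\gamma>0$. There exist $g$ and $\delta>0$ with the following property. Consider a graph with $n$ nodes and maximum degree at most $D$, whose edges are partitioned into sets $T$ and $C$. If $T$ has no cycle of length at most $g$ and*
$$|T|-|C|\ge(r-\delta)n,$$
*then every signed adjacency matrix $M$ of the graph satisfies $\|M\|\ge2\sqrt{2r-1}-\gamma$.*

*Proof.* See Appendix C.

We call the edges in $C$ *chords*. Without chords, Theorem 1 is the Alon–Boppana bound for average degree $2r$, as in [12], [13]. The new point is that each chord costs at most one edge of $T$, whatever its position and sign.

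## IV. Transferability between random regular graphs

The matching upper bound comes from mapping a Hamilton cycle of $\tilde{\mathcal G}$ onto one of $\mathcal G$. This creates $n$ common edges, and so uses up the allowance in Proposition 1.

**Proposition 2.** *Fix $\epsilon\ge0$ and $\gamma>0$. Whp there is a relabeling $A'=P^\top\tilde AP$ such that all eigenvalues on $\mathbf 1^\perp$ of both $(1+\epsilon)A-A'$ and $(1+\epsilon)A'-A$ are at most $\rho_d(\epsilon)+\gamma$.*

*Proof.* See Appendix D.

**Theorem 2.** *For every $d\ge3$,*
$$\|A-\tilde A\|_{\mathcal P}\longrightarrow2\sqrt{2d-5}\quad\text{in probability.}$$

*Proof.* Since $(A-A')\mathbf 1=0$, the upper bound is Proposition 2 with $\epsilon=0$.

For the lower bound, fix $\gamma>0$, and take $g,\delta$ from Theorem 1 with $r=d-2$ and $D=2d$. Consider any relabeling $\mathcal G'$ of $\tilde{\mathcal G}$, with adjacency matrix $A'$. Suppose it has $s$ edges in common with $\mathcal G$, and $c$ other closing edges. By Proposition 1, whp $s+c\le(1+\delta/4)n$ for all relabelings simultaneously.

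The matrix $A-A'$ is a signed adjacency matrix with $dn-2s$ edges. Put the $c$ closing edges among them in $C$, and the rest in $T$. Then
$$|T|-|C|=dn-2(s+c)\ge(d-2-\delta/2)n.$$
All cycles of length at most $g$ in $T$ lie in $\mathcal G$. By (R1), whp we can destroy them by moving $o(n)$ edges to $C$. Theorem 1 now gives $\|A-A'\|\ge2\sqrt{2d-5}-\gamma$. ∎

Thus optimizing over all relabelings has exactly the effect of lowering both degrees by two.

**Corollary 1.** *The transferability error of $H(S)=h_0I+h_1S$ converges in probability to $2|h_1|\sqrt{2d-5}/d$.*

*Proof.* For every $P$, we have $H(S)-P^\top H(\tilde S)P=-(h_1/d)(A-P^\top\tilde AP)$. ∎

For example, the filter $I-S$ has unit norm and is integral Lipschitz in the sense of [1], yet its error on cubic graphs tends to $2/3$. Following it by a ReLU $\sigma$ retains at least half of this worst-case error over unit signals, because $z=\sigma(z)-\sigma(-z)$. The corollary also covers the one-hop clique-expansion filters of [1]: on a $d$-regular graph, viewed as a hypergraph, their shift operator is $2I-S$.

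These graphs satisfy the hypotheses of [1, Thm. 3]. Indeed, condition on the second largest adjacency eigenvalue being at most $(d+2\sqrt{d-1})/2$. This event holds whp, so our limits are unaffected. The zero eigenvalue of $S$ is then simple, and the spectral gap is bounded below. By (R2), all ordered eigenvalues are whp uniformly within $o(1)$ of deterministic values. Hence that theorem does not hold as stated.

### A. Filters of higher degree

Using more hops does not restore transferability. For a filter $H$, let $\tau_k$ be the entry of $H(S)$ between two nodes at distance $k$ when the graph is the infinite $d$-regular tree.

**Proposition 3.** *If $H$ has degree $K\ge1$, then whp*
$$\|H(S)-H(\tilde S)\|_{\mathcal P}\ge\max_{1\le k\le K}|\tau_k|\ge|h_K|d^{-K}>0.$$

*Proof.* See Appendix F.

### B. Graphs of growing degree

Once degrees are much larger than $\log n$, standard concentration shows that relabeling gains nothing to leading order.

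**Proposition 4.** *Let $A,\tilde A$ instead be the adjacency matrices of independent Erdős–Rényi graphs $G(n,p)$, and put $\nu=2np(1-p)$. If $\nu/\log n\to\infty$, then $\|A-\tilde A\|_{\mathcal P}/\sqrt\nu\to2$ in probability.*

*Proof.* See Appendix F.

## V. Spectral similarity between random regular graphs

Common edges no longer cancel in spectral similarity. For a relabeled Laplacian $S'=I-A'/d$,
$$S'\preceq(1+\epsilon)S\iff(1+\epsilon)A-A'\preceq d\epsilon I,\tag{2}$$
and a common edge has weight $\epsilon$ in $(1+\epsilon)A-A'$. By homogeneity and monotonicity of (1), the ratio $\rho_d(\epsilon)/\epsilon$ decreases strictly from $\infty$ to $2\sqrt{d-1}<d$. There is therefore a unique $\epsilon_d>0$ with $\rho_d(\epsilon_d)=d\epsilon_d$. Explicitly, it solves
$$\min_{t\ge0}\Big\{(d-2)\Big(\sqrt{t^2+(1+\epsilon)^2}+\sqrt{t^2+1}-2t\Big)+2\sqrt{t^2+\epsilon^2}\Big\}=d\epsilon.$$
The inequality $\sqrt{t^2+m^2}-t\le m^2/(2t)$ and monotonicity give
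$$2\sqrt{2d-5}\le\rho_d(\epsilon)\le(1+\epsilon)\sqrt{8d}.$$
Hence $\epsilon_d\sim\sqrt{8/d}$ as $d\to\infty$.

**Theorem 3.** *There is an absolute constant $d_0$ such that, for every fixed $d\ge d_0$,*
$$\epsilon^\star(S,\tilde S)\longrightarrow\epsilon_d\quad\text{in probability.}$$
*For every $d\ge3$, whp*
$$\frac{2\sqrt{2d-5}}{d+2\sqrt{d-1}}-o(1)\le\epsilon^\star(S,\tilde S)\le\epsilon_d+o(1).$$

*Proof.* See Appendix E.

For $d\ge d_0$, then, $\epsilon_d$ is asymptotically the smallest coefficient that any similarity-based transferability bound can use for these Laplacians. We have not computed $d_0$, and we leave open whether the limit is $\epsilon_d$ for the remaining degrees.

## Appendix

### A. Counting closing edges

*Proof of Proposition 1.* Fix $\mathcal G$, and encode a $d$-regular graph by its edge list. The active node is determined by the earlier edges. For each edge, we record whether it is closing and then specify its other endpoint. There are at most $(2d)^{g+1}$ choices for a closing edge, and at most $n$ otherwise. The number of graphs with more than $(1+\delta)n$ closing edges is therefore at most
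$$\big(2(2d)^{g+1}\big)^{dn/2}\,n^{dn/2-(1+\delta)n}.$$
Each fixed relabeling of $\tilde{\mathcal G}$ is uniform. By (R1) and a union bound, the failure probability is at most $n!\,e^{O(n)}n^{-(1+\delta)n}\le e^{O(n)}n^{-\delta n}\to0$. ∎

### B. Test matrices from non-backtracking walks

Square roots of non-backtracking walk probabilities are established test vectors [12], [13], [15]. We also need their correlations across chords.

Let $T$ be a finite graph with minimum degree at least two and no cycle of length at most $6\ell+1$. Give its edges weights $w_e>0$ and signs $s_e$, and set $p_v=\sum_{e\ni v}w_e$. Consider the walk that chooses each edge with probability proportional to its weight, excluding the edge just used.

For a path $u=x_0,\dots,x_k=v$, let $\alpha_i$ be the probability that the walk from $u$ follows the path to $x_i$ and then takes an edge off the path. Define $\beta_i$ in the same way for the walk from $v$.

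**Lemma 1.** *There is a positive semi-definite matrix $\phi$ with $\phi_{vv}=p_v$, with $\phi_{uv}=0$ at distances above $2\ell$, and with*
$$\phi_{uv}=\Big(\prod_{i=1}^ks_{x_{i-1}x_i}\Big)\sum_{i=0}^k\Big(1-\frac{\max(i,k-i)}{\ell}\Big)_+\sqrt{p_u\alpha_i\,p_v\beta_i}\tag{3}$$
*whenever $u,v$ are joined by a path of length $1\le k\le2\ell$.*

*Proof.* Define a vector $\xi_u$ indexed by directed edges as follows. Each non-backtracking walk $\omega$ from $u$, of length between $1$ and $\ell$, assigns to its last directed edge the value
$$\Big(\prod_{e\in\omega}s_e\Big)\sqrt{p_u\Pr(\omega)/\ell}.$$
All other entries are zero. Distinct walks have distinct last directed edges, so $\|\xi_u\|^2=p_u$. Set $\phi_{uv}=\langle\xi_u,\xi_v\rangle$, which vanishes at distances above $2\ell$.

Balls of radius $3\ell$ are trees. Hence two walks from $u$ and $v$ with the same last directed edge follow the path to some $x_i$ and then share a nonempty tail. Conditioned on leaving the path at $x_i$, both walks give the tail the same law, and the signs on the tail cancel. Each of the $(\ell-\max(i,k-i))_+$ possible tail lengths therefore contributes $\sqrt{p_u\alpha_ip_v\beta_i}/\ell$ times the sign of the path. ∎

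Let $M$ be symmetric, and choose $s_e=\operatorname{sign}M_e$. Taking $k=1$ in (3), the edges of $T$ contribute
$$\Big(1-\frac1\ell\Big)\sum_v\sum_{e\in T,\ e\ni v}2|M_e|\sqrt{w_e(p_v-w_e)}\tag{4}$$
to $\operatorname{tr}(M\phi)$. We will compare this with the bound $\operatorname{tr}(M\phi)\le\lambda_{\max}(M)\sum_vp_v$. When $T$ lives on a subset of the nodes, we extend $\phi$ by zero.

### C. The bound for signed graphs

*Proof of Theorem 1.* Let $\ell$ be large in terms of $r,D,\gamma$. Implicit constants depend only on $r$ and $D$.

Suppose first that $r=1$. Take $g=D^{\ell+1}$ and $\delta<1/g$. If all components of $T$ had at most $g$ nodes, they would be trees, giving $|T|\le(1-1/g)n$. So the whole graph has a component with more than $g$ nodes, and hence an induced path on $\ell$ nodes. By interlacing, $\|M\|\ge2\cos(\pi/(\ell+1))$, which suffices.

Now let $r\ge2$. Put $q=2r-1$ and $g=6\ell+1$, and take $\delta<D^{-2\ell-1}$.

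*Step 1: pruning.* Choose a maximal set $X$ of nodes at pairwise $T$-distance above $2\ell$. Then $|X|\ge nD^{-2\ell-1}>\delta n$. Write $T[U]$ and $C[U]$ for the edges inside a node set $U$. The integer
$$J(U)=|T[U]|-|C[U]|-r|U|+|X\cap U|$$
is positive on the full node set and zero on the empty set. Fix a minimal $U$ with $J(U)>0$. Let $q_v+1$ and $c_v$ be the degrees of $v$ in $T[U]$ and $C[U]$. Minimality gives $J(U)-J(U\setminus\{v\})\ge1$, that is,
$$q_v-c_v\ge r-\mathbf 1_{\{v\in X\}}.\tag{5}$$
In particular, $T[U]$ has minimum degree at least two. Its balls of radius $\ell$ around nodes of $X\cap U$ are disjoint and have at least $\ell$ nodes each. Hence $|X\cap U|\le|U|/\ell$.

*Step 2: the effect of chords.* Apply Lemma 1 to $T[U]$ with unit weights. Let $\phi^+$ and $\phi^-$ correspond to the signs $M_e$ and $-M_e$. Then
$$\|M\|\sum_{v\in U}(q_v+1)\ge\tfrac12\operatorname{tr}\big(M(\phi^+-\phi^-)\big).\tag{6}$$
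By (3), only pairs at odd distance $k\le2\ell$ in $T[U]$ contribute to the right side.

Consider a chord $uv$ at such a distance, so that $k\ge3$. Write $Q=\prod_{0<i<k}q_{x_i}$ and $B=\sqrt{q_u}+\sqrt{q_v}\ge2$. We have $p_u\alpha_0=q_u$ and $p_u\alpha_k=1/Q$, while
$$p_u\alpha_i=\frac{q_{x_i}-1}{q_{x_1}\cdots q_{x_i}}\qquad(0<i<k).$$
Symmetric formulas hold for $\beta_i$. Therefore
$$|\phi^+_{uv}|\le\frac1{\sqrt Q}\Big(B+\sum_{0<i<k}\big(q_{x_i}^{1/2}-q_{x_i}^{-1/2}\big)\Big)\le\frac B{\sqrt Q}+1-\frac1Q.\tag{7}$$
The second inequality is superadditivity of $\sinh$ on $[0,\infty)$. The last expression is nonincreasing for $Q\ge1$.

The path contains at most one node of $X$. Chords with $k=3$ and an interior node in $X$ number $O(|U|/\ell)$, and each contributes $O(1)$. For all other contributing chords, (5) gives $Q\ge r^2$, and $Q\ge r^3$ if $k\ge5$.

If $r\ge3$, then (7) yields $|\phi^+_{uv}|\le B/r+1$.

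If $r=2$ and $Q\ge6$, it yields $|\phi^+_{uv}|\le B/\sqrt6+5/6\le B/2+2/3$. The only other case has $k=3$ and $q_{x_1}=q_{x_2}=2$. There the first bound in (7) is
$$B/2+1/\sqrt2\le B/2+2/3+1/24.$$
If $n_3$ nodes have $q_v=2$, there are at most $3n_3/2$ possible middle edges, and so at most $6n_3$ such chords. Their extra contribution to (6) has magnitude at most $2\cdot6n_3/24=n_3/2$.

Define $F(x)=2(x+1)(\sqrt x-\sqrt q)$ and
$$E(x,c)=\begin{cases}F(x)-c\,(2\sqrt x/r+1),&r\ge3,\\[2pt] F(x)-c\,(\sqrt x+2/3)-\frac12\mathbf 1_{\{x=2\}},&r=2.\end{cases}$$
Combining (4), (6), and the chord estimates gives
$$(\|M\|-2\sqrt q)\sum_{v\in U}(q_v+1)\ge\sum_{v\in U}E(q_v,c_v)-O(|U|/\ell).\tag{8}$$

*Step 3: an inequality at each node.* We claim that some $\mu=\mu(r)>0$ satisfies
$$E(x,c)\ge\mu(x-c-q)\quad\text{for all integers }x\geq r,\ \ 0\le c\le x-r.\tag{9}$$

For $r\ge3$, put $z=\sqrt q\ge\sqrt5$, $\mu=z+1/z$, and $\eta=\sqrt x-z$. Expanding gives
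$$F(x)-\mu(x-q)=\eta^2(2\eta+3z-1/z)\ge0.\tag{10}$$
We must show that this is at least $c(2\eta/r-b)$, where
$$b=z+\frac1z-1-\frac{2z}r\ge\frac z3+\frac1z-1\ge\frac2{\sqrt3}-1>\frac19.$$
We may assume $2\eta/r>b$. Since $c\le\eta^2+2z\eta+r$ and $2\eta-\frac13\le3\eta^2$,
$$c(2\eta/r-b)\le\tfrac23\eta^3+\tfrac43z\eta^2+2\eta-\tfrac13\le\tfrac23\eta^3+\big(\tfrac43z+3\big)\eta^2.$$
This is at most (10), because $\frac53z-1/z\ge3$.

For $r=2$, put $\mu=8/3$ and $R(x)=F(x)-\frac83(x-3)$. We need
$$R(x)\ge c(\sqrt x-2)+\tfrac12\mathbf 1_{\{x=2\}}.$$
For $x\le4$, this follows from $R(2)>0.75$, $R(3)=0$, and $R(4)>0.01$. For $x\ge5$, the worst case is $c=x-2$, and
$$R(x)-(x-2)(\sqrt x-2)=(x+4)\sqrt x-\big(2\sqrt3+\tfrac23\big)x+4-2\sqrt3.$$
At $x=5$ this equals $\frac23-27/(\sqrt{405}+\sqrt{432})>0$. Its derivative, $\frac32\sqrt x+2/\sqrt x-2\sqrt3-\frac23$, is positive for $x\ge5$. This proves (9).

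*Step 4: conclusion.* By (5), inequality (9) applies at every node outside $X$. Also,
$$\sum_{v\in U}(q_v-c_v-q)=2J(U)-2|X\cap U|\ge-2|U|/\ell.$$
The right side of (8) is therefore at least $-O(|U|/\ell)$. Hence $\|M\|\ge2\sqrt q-O(1/\ell)$. ∎

### D. Aligning Hamilton cycles

We first transfer the upper bound in (R4) to Hamilton cycles, using the IMS localization identity [24].

**Lemma 2.** *Let $M=\sum_{i=1}^ja_iA_i$, where the $a_i$ are fixed reals and the $A_i$ are adjacency matrices of independent uniform Hamilton cycles or perfect matchings. Let $\mathbf m$ list $|a_i|$ twice for each cycle and once for each matching. For every $\gamma>0$, whp $x^\top Mx\le\rho(\mathbf m)+\gamma$ for all unit vectors $x\perp\mathbf 1$.*

*Proof.* Consider any weighted forest, finite or infinite, whose absolute weights at each node form a sublist of $\mathbf m$. Its norm is at most $\rho(\mathbf m)$. To see this, root each component and put $y_e=\sqrt{t^2+m_e^2}-t$. For an edge from a parent $u$ to a child $v$,
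$$2m_e|x_ux_v|\le y_ex_u^2+(y_e+2t)x_v^2.$$
Summing over edges and minimizing over $t$ gives the bound.

Generate each $A_i$ by applying a uniform bijection to a fixed template cycle or matching. For each Hamilton cycle, independently sample the cycle lengths of a uniform permutation. Cut the template into consecutive segments of those lengths, and close each segment into a cycle. The image is a uniform permutation.

Let $M'$ be the matrix obtained by these replacements, and let $Z$ be the set of images of segment endpoints. Then $M'$ satisfies (R4) and agrees with $M$ outside $Z\times Z$. A uniform permutation has at most $1+\log n$ cycles in expectation, so whp there are at most $\log^2n$ segment endpoints.

Fix $R$, and let $N$ be the set of nodes within distance $R$ of $Z$ in the multigraph formed by the $A_i$. We claim that whp $N$ induces a forest. Condition on the segment lengths, and explore from the endpoints, revealing values of the bijections and their inverses as needed. There are $O(\log^2n)$ queries, and each answer is uniform among $n-O(\log^2n)$ possibilities. Thus, with probability $1-O(\log^4n/n)$, every node returned is new, and every template position returned is at distance above $2R+1$ from all endpoints and previously seen positions. On this event, the explored graph is built from disjoint paths by repeatedly attaching a new path at a single node. This proves the claim.

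For a unit vector $x\perp\mathbf 1$, set
$$\vartheta_v=\tfrac\pi2\min\{1,\operatorname{dist}(v,Z)/R\},\qquad x'_v=x_v\cos\vartheta_v,\qquad x''_v=x_v\sin\vartheta_v.$$
Then
$$x^\top Mx-x'^\top Mx'-x''^\top Mx''=\sum_{u,v}M_{uv}x_ux_v\big(1-\cos(\vartheta_u-\vartheta_v)\big)=O(R^{-2}).$$
The vector $x'$ is supported on $N$, so $x'^\top Mx'\le\rho(\mathbf m)\|x'\|^2$. The vector $x''$ vanishes on $Z$ and satisfies $|\langle x'',\mathbf 1\rangle|\le\sqrt{|N|}=o(\sqrt n)$. Since $\mathbf 1$ is an eigenvector of $M'$, (R4) and the forest bound give, uniformly in $x$,
$$x''^\top Mx''=x''^\top M'x''\le\rho(\mathbf m)\|x''\|^2+o(1).$$
Add the two estimates and take $R$ large. ∎

*Proof of Proposition 2.* Contiguity passes to independent pairs, so by (R3) it suffices to work in the unconditioned union model. Write $A=A_0+A_1$ and $\tilde A=\tilde A_0+\tilde A_1$, where $A_0$ and $\tilde A_0$ are the first Hamilton cycles. Choose $P$, as a function of these two cycles only, so that $P^\top\tilde A_0P=A_0$. Then $A_2=P^\top\tilde A_1P$ has the same law as $A_1$ and is independent of $(A_0,A_1)$. Apply Lemma 2 to
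$$(1+\epsilon)A-A'=\epsilon A_0+(1+\epsilon)A_1-A_2$$
and to the same expression with $A_1$ and $A_2$ exchanged. ∎

### E. The optimal coefficient of spectral similarity

*Proof of Theorem 3.* If $\epsilon>\epsilon_d$, then $\rho_d(\epsilon)<d\epsilon$. Both matrices in Proposition 2 have eigenvalue $d\epsilon$ on $\mathbf 1$. By (2), whp some relabeling satisfies $S'\preceq(1+\epsilon)S$ and $S\preceq(1+\epsilon)S'$. The latter implies $(1-\epsilon)S\preceq S'$, which proves the upper bound.

Next, $\epsilon$-similarity implies $\|S-S'\|\le\epsilon\|S\|$. Theorem 2 and (R2) therefore give the stated lower bound for every $d\geq3$.

It remains to prove the sharp lower bound for large $d$. We may assume $\epsilon_d\le3/\sqrt d$. Fix $0<\epsilon<\epsilon_d$, so that $\rho_d(\epsilon)>d\epsilon$. By (2), it suffices to show that whp every relabeling makes the largest eigenvalue of $M=(1+\epsilon)A-A'$ exceed $d\epsilon$. Below, implicit constants are absolute, and $\sim$ and $o(1)$ refer to $d\to\infty$, uniformly in $\epsilon$.

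*Step 1: weights.* Fix $\ell$ and $0<\delta<1/2$, and put $g=6\ell+1$. Let $T$ consist of $\mathcal G$ and the non-closing edges of the relabeled graph $\mathcal G'$. Its edges have three types: those only in $\mathcal G$, those only in $\mathcal G'$, and the common edges. Their absolute weights in $M$ are
$$(m_1,m_2,m_3)=(1+\epsilon,\,1,\,\epsilon).$$
The remaining edges of $\mathcal G'$ are chords, of weight $-1$.

Put $k^*=(d-2,d-2,2)$, let $t>0$ attain the minimum defining $\rho_d(\epsilon)$, and set
$$y_i=\sqrt{t^2+m_i^2}-t,\qquad w_i=\frac{y_i}{2(t+y_i)},\qquad Y^*=\sum_ik_i^*y_i.$$
Then $\rho_d(\epsilon)=2t+Y^*$, and stationarity in $t$ gives $\sum_ik_i^*w_i=1$. Direct computation shows that
$$m_i^2w_i=y_i^2(1-w_i),\qquad y_i(1-2w_i)=2tw_i.\tag{11}$$
Stationarity forces $t\to\infty$, so $w_i\sim m_i^2/(4t^2)$ and $y_i\sim m_i^2/(2t)$. It follows that
$$2t\sim Y^*\sim\sqrt{2d},\qquad w_1\sim w_2\sim\frac1{2d},\qquad y_1\sim y_2\sim\frac1{\sqrt{2d}},$$
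while $w_3=O(d^{-2})$ and $y_3=O(d^{-3/2})$.

*Step 2: pruning.* For $v\in U\subseteq\mathcal V$, let $k_i(v)$ count the edges of type $i$ at $v$ in $T[U]$. Let $b_v$ count all other edges of $\mathcal G\cup\mathcal G'$ at $v$. Define
$$p_v=\sum_ik_i(v)w_i,\qquad Y_v=\sum_ik_i(v)y_i,\qquad J(U)=\sum_{v\in U}\big(Y_v-Y^*-d^{-3/4}b_v\big).$$
We always have $p_v\le d(w_1+w_2)=1+o(1)$. By (11), $Y_v=(1+o(1))2tp_v$.

Suppose there are $s$ common edges and $c$ chords. Whp $s+c\le(1+\delta)n$ for all relabelings, and then, for large $d$,
$$J(\mathcal V)=2(n-s-c)(y_1+y_2-y_3)+2c\,(y_1-y_3-d^{-3/4})\ge-\delta n.$$
Remove the nodes lying on cycles of $\mathcal G$ of length at most $g$. By (R1), whp the remaining set $U_0$ is nonempty and satisfies $J(U_0)\ge-2\delta|U_0|$.

Now repeatedly remove any node with $p_v<1/4$. Each removal increases $J$ by at least
$$Y^*-2Y_v-2d\cdot d^{-3/4}\ge\big(\tfrac12-o(1)\big)\sqrt{2d}\ge1.$$
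The final set $U$ therefore satisfies
$$J(U)\ge-2\delta|U|+(1-2\delta)|U_0\setminus U|.\tag{12}$$
In particular, $U$ is nonempty. All its nodes have $p_v\ge1/4$, so Lemma 1 applies to $T[U]$ with the weights $w_i$ and the signs of $M$.

*Step 3: the edges of $T[U]$.* Fix $v\in U$, drop it from the notation, and put $\Delta_i=\sqrt{p-w_i}-\sqrt{1-w_i}$. By (11),
$$2m_i\sqrt{w_i(p-w_i)}=py_i+2tw_i-y_i\Delta_i^2.$$
Consequently,
$$\Psi:=\sum_i2k_im_i\sqrt{w_i(p-w_i)}-\rho_d(\epsilon)p=p(Y-Y^*)-\sum_ik_iy_i\Delta_i^2.\tag{13}$$
Since $p\ge1/4$, we have $\Delta_i^2\le(\frac49+o(1))(p-1)^2$. The last sum in (13) is therefore at most $t(p-1)^2$.

Suppose $v$ meets $f$ common edges in the full graphs. Then $k-k^*$ differs from $(2-f)(1,1,-1)$ by a vector of $\ell_1$-norm $b$. Taking the inner product with $(w_1,w_2,w_3)$ gives $|f-2|=O(d|p-1|+b)$. The same bound then holds for $\|k-k^*\|_1$. Using (11) again,
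$$Y-Y^*=2t(p-1)+\sum_i2y_iw_i(k_i-k_i^*)=2t(p-1)+O\big(d^{-1/2}|p-1|+d^{-3/2}b\big).$$
Multiply this by $p-1$, and use $p(Y-Y^*)=(Y-Y^*)+(p-1)(Y-Y^*)$ in (13). For large $d$, we obtain
$$\Psi\ge Y-Y^*-O(d^{-3/2})\,b.\tag{14}$$

*Step 4: chords and conclusion.* Every transition probability of the walk is at most $3/d$. By (3), a chord whose endpoints are at distance $j\ge2$ in $T[U]$ has
$$|\phi_{uv}|\le2(j+1)(3/d)^{j/2}=O(1/d).$$
At most $b_v$ chords meet $v$. Thus (4) and (14) give, for $d$ above an absolute constant,
$$\begin{aligned}\big(\lambda_{\max}(M)-\rho_d(\epsilon)\big)\sum_{v\in U}p_v&\ge\sum_{v\in U}\big(Y_v-Y^*-O(1/d)\,b_v\big)-O(\sqrt d\,|U|/\ell)\\&\ge J(U)-O(\sqrt d\,|U|/\ell).\end{aligned}$$
By (12) and $\sum_vp_v\ge|U|/4$,
$$\lambda_{\max}(M)\ge\rho_d(\epsilon)-8\delta-O(\sqrt d/\ell).$$
This exceeds $d\epsilon$ when $\delta$ is small and $\ell$ is large. ∎

### F. Higher-degree filters and growing degrees

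*Proof of Proposition 3.* Clearly $\tau_K=h_K(-1/d)^K$. Suppose that a relabeling $\mathcal G'$ satisfies $\|H(S)-H(S')\|<|\tau_k|$ for some $1\le k\le K$.

Let $u$ be a node whose ball of radius $2K$ in $\mathcal G'$ is a tree, and let $v,v'$ be two of its neighbors. Since $d\ge3$, some node $z$ is at distance $k-1$ from $u$ and at distance $k$ from both $v$ and $v'$. Then $H(S')_{zv}=H(S')_{zv'}=\tau_k$, so the corresponding entries of $H(S)$ are nonzero. Hence $v$ and $v'$ are within distance $2K$ in $\mathcal G$.

It follows that an edge listed with active node $u$ is $(2K+1)$-closing, provided $u$ already meets a listed edge. When $\mathcal G'$ is connected, this proviso fails only at the first step. By (R1) and (R2), whp any such relabeling has $dn/2-o(n)\ge3n/2-o(n)$ closing edges. This contradicts Proposition 1. ∎

*Proof of Proposition 4.* For fixed $P$, the entries of $M=A-P^\top\tilde AP$ above the diagonal are independent, symmetrically distributed, bounded by one, and of variance $\nu/n$. For such matrices and $0<\gamma\le1/2$, [25, Cor. 3.12] gives
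$$\Pr\big(\|M\|\ge2(1+\gamma)\sqrt\nu+s\big)\le ne^{-s^2/C_\gamma}.$$
Taking $s=\gamma\sqrt\nu$ proves the upper bound.

For the lower bound, we use concentration of convex spectral statistics, as in [26]. Let $f(M)$ be the Frobenius distance from $M$ to the operator-norm ball of radius $(2-\gamma)\sqrt\nu$. This is a convex, $\sqrt2$-Lipschitz function of the independent entries, and
$$f(M)^2=\sum_i\big(|\lambda_i(M)|-(2-\gamma)\sqrt\nu\big)_+^2.$$
By the semicircle law for $M/\sqrt\nu$, the median of $f$ is at least $c_\gamma\sqrt{n\nu}$. Talagrand's inequality [27] bounds the probability of a deviation $s$ from the median by $4e^{-s^2/32}$. Thus $\Pr(f=0)\le4e^{-c_\gamma^2n\nu/32}=o(1/n!)$, and a union bound over $P$ finishes the proof. ∎
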